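# AN ALMOST OPTIMAL DETERMINISTIC INCREMENTAL SUBGRADIENT METHOD FOR NETWORKS OF STATELESS NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic incremental method for minimizing a sum of $N$ convex functions with bounded subgradients over a closed convex set in Euclidean space. The functions are held by the nodes of a connected network, which one token visits in a fixed cyclic order. The nodes keep no vectors between visits, and the token carries $(\log(1/\varepsilon))^{2+o(1)}$ vectors, where $\varepsilon$ is the relative accuracy. Given bounds on the subgradients and on the distance to an optimizer, the method uses $\varepsilon^{-1-o(1)}$ passes and $\varepsilon^{-o(1)}(N/\varepsilon+1/\varepsilon^2)$ subgradient evaluations. The classical bounds are $\varepsilon^{-2}$ passes and $N/\varepsilon^2$ evaluations. Up to factors $\varepsilon^{-o(1)}$, both new bounds are optimal in high dimension among deterministic methods, including those with unlimited memory. The method recomputes its Lagrange multipliers in every pass instead of storing them. It therefore evaluates several subgradients per visit, all of which are counted, and it requires that a repeated query receives the same answer.

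**Key words.** convex programming, incremental subgradient methods, distributed optimization, limited memory, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Let $N\ge2$ convex functions $f_i:\mathbb R^d\to\mathbb R$ and a closed convex set $\mathcal X\subseteq\mathbb R^d$ be given. Our subject is the problem

$$
\begin{aligned}&\underset{x}{\text{minimize}}&& f(x)=\sum_{i=1}^N f_i(x)\\ &\text{subject to}&& x\in\mathcal X.\end{aligned}\tag{1.1}
$$

The function $f_i$ is known only to node $i$ of a connected graph $\mathcal G$. The nodes cooperate by handing a single message, the *token*, from neighbor to neighbor. Three resources matter: transmissions, subgradient evaluations, and memory. The last is particularly scarce when the nodes are small sensors.

Let $C$ bound the subgradients of the $f_i$, let $R$ bound the distance from the starting point to an optimizer, and let $f^*$ be the optimal value. We call $\hat x\in\mathcal X$ an *$\varepsilon$-solution* if

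$$f(\hat x)-f^*\le\varepsilon NCR .$$

Incremental subgradient methods use almost no memory. The token holds one vector, which is updated by

$$x_{k+1}=\mathcal P_{\mathcal X}\{x_k-\alpha g_{i_k}(x_k)\}.\tag{1.2}$$

Here $\mathcal P_{\mathcal X}$ is the Euclidean projection and $g_i(x)\in\partial f_i(x)$. Nedić and Bertsekas [13] analyzed two choices of $i_k$. The cyclic order gives the *deterministic incremental subgradient method* (DISM), which takes $O(N/\varepsilon^2)$ steps. Independent uniform indices give the *randomized incremental subgradient method* (RISM), which takes $O(1/\varepsilon^2)$ steps but sends the token between distant nodes. Johansson, Rabi, and Johansson [8] let $i_k$ follow a Markov chain on $\mathcal G$. Their *Markov incremental subgradient method* (MISM) only communicates between neighbors, but its bound is never better than that of the DISM. Duchi et al. [4] replaced the recurrence times in that bound by the mixing time, which is still large on poorly connected networks.

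Faster methods are known when more is available. With an exact proximal operator for each $f_i$, smoothing gives an $\varepsilon$-solution in $O(1/\varepsilon)$ passes through the components [17]. Primal-dual methods need $O(1/\varepsilon)$ communication rounds on a given graph and use only subgradients, but they store vectors at every node and spend order $1/\varepsilon^2$ evaluations per node [11, 16]. Variance reduction along a Markov chain uses smoothness as well as storage at the nodes [6]. For nonsmooth functions in a deterministic order, the survey [5] records the classical $O(1/\varepsilon^2)$ passes. We know of no published dimension-independent bound below $N/\varepsilon^2$ for a deterministic method that uses only subgradients. The known lower bound is of order $N/\varepsilon+1/\varepsilon^2$ [14, 17].

This paper asks how much of that gap is forced by the restrictions of a sensor network: neighbor communication, no storage at the nodes, and a small token. We show that they cost at most a subpolynomial factor. For every fixed $\delta>0$, and with $C$ and $R$ known, a token of $O(\log^2(1/\varepsilon))$ vectors finds an $\varepsilon$-solution with

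$$O(\varepsilon^{-1-\delta})\ \text{passes and}\ O\big(\varepsilon^{-\delta}(N/\varepsilon+1/\varepsilon^2)\big)\ \text{subgradient evaluations}.$$

The constants depend only on $\delta$. With a slightly larger token, $\delta$ can be replaced by $o(1)$. Thus the dimension-independent deterministic complexity of (1.1) has no polynomial trade-off with memory. Such trade-offs do occur in the high-accuracy regime of cutting plane methods [12]. Our method repeats the same tour in every pass, and a node may evaluate several subgradients during a visit.

The idea is as follows. In a fixed order, each node sees the iterate at a systematically displaced position. Lagrange multipliers can correct the displacement, but they take one vector per node. They can instead be recomputed by replaying earlier passes, but then the token needs a record of every pass. We show that the records can be merged. A suitable one-pass recursion, told only the center of an earlier trajectory, performs as well as that trajectory, apart from a constant factor in a quadratic penalty and a small additive error. A group of records can therefore be replaced by one, and logarithmically many records suffice.

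Section 2 defines the algorithm and its implementation on a network. Section 3 proves the bounds. Section 4 compares them with those of earlier methods and with lower bounds, and Section 5 lists what remains open.

## 2. Algorithm

We work in exact arithmetic, under the following assumption.

**ASSUMPTION 1.** *i) Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal X$ is nonempty, closed, and convex. ii) Node $i$ can project on $\mathcal X$ and can evaluate a fixed map $g_i$ such that $g_i(x)\in\partial f_i(x)$ and $\|g_i(x)\|_2\le C$ for all $x\in\mathcal X$.*

*Remark:* The map $g_i$ is an arbitrary selection of subgradients and need not be continuous. It is fixed so that a computation can be repeated with the same outcome.

The parameters of the algorithm are a stepsize $\alpha>0$, a number $\gamma\in(0,1/2]$, and integers $r\ge2$, $J\ge1$, and $S\ge1$. We set

$$A=\frac{20}{\gamma},\qquad \rho=\frac1{\alpha A^3},\qquad D=\left\lceil\frac{J\log_2r}{1-\gamma}\right\rceil,\qquad n=N\left\lceil\frac{2^D}{N}\right\rceil,\tag{2.1}$$

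so that $2^D\le n<N+2^D$.

A *pass* consists of $n$ slots. Node 1 serves the first $n/N$ slots, node 2 the next $n/N$, and so on. Let $i(t)$ be the node that serves slot $t$. A *path* is a sequence $\xi=(\xi_1,\dots,\xi_n)$ of vectors in $\mathbb R^d$, and we identify a vector with the corresponding constant path. Define

$$\langle\xi,\zeta\rangle=\frac1n\sum_{t=1}^n\xi_t^T\zeta_t,\qquad \operatorname{avg}(\xi)=\frac1n\sum_{t=1}^n\xi_t,\qquad \Phi(\xi)=\frac1n\sum_{t=1}^nf_{i(t)}(\xi_t),$$

and $\|\xi\|^2=\langle\xi,\xi\rangle$. On constant paths, $\Phi$ equals $F=f/N$.

The algorithm has three ingredients: a filter, a tracker, and a stack.

*The filter.* For $j=0,\dots,D$, let $\theta_j=2^j/n\in(0,1]$ and $w_j=2^{(1-\gamma)j}$. With a path $\xi$ we associate the moving averages

$$a_{j,1}=0,\qquad a_{j,t+1}=(1-\theta_j)a_{j,t}+\theta_j\xi_t,\tag{2.2}$$

and we define a linear operator $T$ on paths by

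$$(T\xi)_t=\xi_t+\sum_{j=0}^Dw_j(\xi_t-a_{j,t}).$$

An operator $M=\beta I+\kappa T$ with $\beta\ge0$ and $\kappa>0$ is called *admissible*. It has the form $(M\xi)_t=m\xi_t-b_t$, where

$$m=\beta+\kappa\Big(1+\sum_{j=0}^Dw_j\Big)\ge\kappa w_D\ge\kappa r^J,\qquad b_t=\kappa\sum_{j=0}^Dw_ja_{j,t}.\tag{2.3}$$

The vector $b_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

*The tracker.* Let $M$ be admissible, let $y\in\mathcal X$ be a center, and let $\lambda$ be a path of multipliers. The path $x=\operatorname{Track}(M,y,\lambda)\in\mathcal X^n$ is defined for $t=1,\dots,n$ by

$$\tilde x_t=\mathcal P_{\mathcal X}\Big\{y+\frac{b_t+\lambda_t}{m}\Big\},\qquad x_t=\mathcal P_{\mathcal X}\Big\{y+\frac{b_t+\lambda_t-g_{i(t)}(\tilde x_t)}{m}\Big\},\tag{2.4}$$

where $b_t$ is computed by (2.2) and (2.3) from $\xi=x-y$. Each slot uses one subgradient.

*The stack.* For $l=0,\dots,J$, put

$$B_l=\rho A^{-2l}(r^lI+T),\qquad c_l=2\rho r^lA^{-2l-2}.\tag{2.5}$$

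A *record* is a pair $(y,l)$ consisting of a center and a level. A stack $\Sigma$ of records represents a path of multipliers $\lambda[\Sigma]$. The empty stack represents zero. If $\Sigma'$ is obtained by pushing $(y,l)$ on $\Sigma$, then

$$\lambda[\Sigma']=\lambda[\Sigma]-c_l\big(\operatorname{Track}(2A^{-2}B_l,\,y,\,\lambda[\Sigma])-y\big).\tag{2.6}$$

The following recursive procedure acts on a global vector $z\in\mathcal X$ and a global stack $\Sigma$. It changes $z$, leaves $\Sigma$ as it found it, and returns a point of $\mathcal X$.

**Solve$(0)$.** With $\lambda=\lambda[\Sigma]$, compute

$$
\begin{aligned}
y&=\mathcal P_{\mathcal X}\{z-\alpha\operatorname{avg}(\lambda)\},& x&=\operatorname{Track}(2B_0,y,\lambda),\\
p&=\operatorname{avg}\big(2B_0(x-y)\big),& z^+&=\mathcal P_{\mathcal X}\{z-\alpha(\operatorname{avg}(\lambda)-p)\}.
\end{aligned}\tag{2.7}
$$

Replace $z$ by $z^+$ and return $y$.

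**Solve$(l+1)$.** For $k=1,\dots,r$, compute $y^k=\text{Solve}(l)$ and, if $k<r$, push $(y^k,l)$. Then pop these $r-1$ records and return $\frac1r\sum_{k=1}^r y^k$.

The *stacked incremental subgradient method* (SISM) starts with $z=x_0\in\mathcal X$ and an empty stack. It calls Solve$(J)$ a total of $S$ times and outputs the average $\hat x$ of the returned points.

*Remark:* Several familiar devices appear here. The update (2.6) is a step of the method of multipliers (see, e.g., [3]), and (2.7) is a step of extragradient type [10]. Recomputing a correction instead of storing it is the principle behind SVRG [9]. The stack evolves like a counter in base $r$, as in [2]. The operator $T$ is a bank of first-order filters that imitates a fractional derivative [15]. Proximal terms at several time scales are also used in [18], where the dual variables are stored.

### 2.1. A Token for Distributed Execution

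The paths in (2.6) have $n$ entries each. We now show that none of them has to be stored.

**ASSUMPTION 2.** *The graph $\mathcal G$ is undirected and connected. A depth-first tour of a spanning tree is fixed, and the nodes are numbered in the order of first visit. Each node knows its number, the parameters, and how to forward the token along the tour.*

**LEMMA 1.** *Under Assumptions 1 and 2, the SISM can be executed in $2Sr^J$ passes. Each pass uses $2(N-1)$ transmissions between neighbors and at most $Jr(N+2^D)$ subgradient evaluations. The token carries at most $Jr(D+2)+4$ vectors and two integer counters. No node keeps a vector between visits.*

*Proof.* Solve$(0)$ is called $Sr^J$ times. At each call, the stack has at most $r-1$ records of each level $0,\dots,J-1$. Including the tracker in (2.7), at most $J(r-1)+1\le Jr$ trackers are involved. The token holds the center and the $D+1$ current moving averages of each.

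The moving averages are reset to zero when a pass begins. In slot $t$, node $i(t)$ advances the trackers from the bottom of the stack to the top. Besides its own state, a tracker needs only the $t$th entry of the multiplier path represented by the records below it. By (2.6), this entry is available from the trackers just advanced. One pass therefore generates $\lambda[\Sigma]$ entry by entry, with one evaluation per tracker and slot.

A first pass yields $\operatorname{avg}(\lambda)$, and hence $y$. A second pass, with the tracker of (2.7) added on top, yields $p$. The four remaining vectors are $z$ and the running sums for $\operatorname{avg}(\lambda)$, $p$, and $\hat x$. Pushing, popping, and averaging take place between passes and use only stored centers. The counters are the slot number and the pass number. The levels of the records can be read from the base-$r$ digits of the number of completed calls of Solve$(0)$. $\square$

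Apart from evaluating subgradients, the nodes only form projections and linear combinations with predetermined coefficients. In particular, the memory bound does not rely on encoding information in the digits of real numbers.

## 3. Convergence Analysis

The proof rests on three lemmas, one for each ingredient of the algorithm.

### 3.1. Technical Preliminaries

An admissible operator is causal and is not symmetric. The first lemma shows that it nevertheless satisfies the Cauchy–Schwarz inequality up to the factor $A$, which does not depend on $n$ or $D$.

**LEMMA 2.** *For every admissible $M$ and all paths $\xi,\zeta$, we have $\langle M\xi,\xi\rangle\ge0$ and*

$$|\langle M\xi,\zeta\rangle|\le A\,\langle M\xi,\xi\rangle^{1/2}\langle M\zeta,\zeta\rangle^{1/2}.\tag{3.1}$$

*Moreover, every constant path $e$ satisfies*

$$\langle Te,e\rangle\le(1+2/\gamma)\|e\|_2^2.\tag{3.2}$$

*Proof.* By concavity, $1-2^{-\gamma}\ge\gamma/2$, and hence $\sum_{j\ge0}2^{-\gamma j}\le2/\gamma$.

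Extend all paths by zero to the integers. On the slots $1,\dots,n$, the operator $T$ agrees with convolution by an absolutely summable kernel whose Fourier transform is

$$\widehat T(\omega)=1+\sum_{j=0}^Dw_jh_j(\omega),\qquad h_j(\omega)=\frac{1-e^{-\mathrm i\omega}}{1-(1-\theta_j)e^{-\mathrm i\omega}}.$$

Fix $\omega$ and let $\sigma=|1-e^{-\mathrm i\omega}|$. Direct calculation gives

$$|h_j|^2=\frac{\sigma^2}{\theta_j^2+(1-\theta_j)\sigma^2},\qquad \operatorname{Re}h_j=\frac{2-\theta_j}{2}|h_j|^2\ge\frac12|h_j|^2.$$

In particular, $\operatorname{Re}\widehat T\ge1$. Let $s$ be the largest $j\le D$ with $\theta_j\le\sigma$, and let $s=-1$ if there is none.

For $j\le s$, we have $|h_j|^2\ge1/2$. Thus $\operatorname{Re}h_j\ge1/4$ and $|h_j|\le3\operatorname{Re}h_j$, so

$$1+\sum_{j\le s}w_j|h_j|\le3\operatorname{Re}\widehat T.$$

If $s<D$, then $\sigma<\theta_{s+1}$. For $j>s$ this gives $|h_j|\le\sigma/\theta_j\le2^{s+1-j}$, so

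$$\sum_{j>s}w_j|h_j|\le w_{s+1}\sum_{j\ge0}2^{-\gamma j}\le\frac2\gamma w_{s+1}.$$

If $s=-1$, then $w_{s+1}=1\le\operatorname{Re}\widehat T$. Otherwise, $w_{s+1}\le2w_s\le8w_s\operatorname{Re}h_s\le8\operatorname{Re}\widehat T$. In all cases,

$$|\widehat T|\le(3+16/\gamma)\operatorname{Re}\widehat T\le A\operatorname{Re}\widehat T.$$

It follows that $\widehat M=\beta+\kappa\widehat T$ satisfies $|\widehat M|\le A\operatorname{Re}\widehat M$. By Parseval's identity,

$$\langle M\xi,\xi\rangle=\frac1{2\pi n}\int_{-\pi}^{\pi}\operatorname{Re}\widehat M\,\|\hat\xi\|_2^2\,d\omega,\qquad |\langle M\xi,\zeta\rangle|\le\frac A{2\pi n}\int_{-\pi}^{\pi}\operatorname{Re}\widehat M\,\|\hat\xi\|_2\|\hat\zeta\|_2\,d\omega.$$

The first formula proves nonnegativity. Applying the Cauchy–Schwarz inequality to the second proves (3.1).

For a constant path $e$, (2.2) gives $e-a_{j,t}=(1-\theta_j)^{t-1}e$. Therefore

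$$\langle Te,e\rangle\le\Big(1+\sum_{j=0}^D\frac{w_j}{n\theta_j}\Big)\|e\|_2^2=\Big(1+\sum_{j=0}^D2^{-\gamma j}\Big)\|e\|_2^2,$$

which yields (3.2). $\square$

We measure the quality of a center $y$ at level $l$ by

$$V_l(y,\lambda)=\inf_{v\in\mathcal X^n}\Big\{\Phi(v)-\langle\lambda,v-y\rangle+\langle B_l(v-y),v-y\rangle\Big\}.\tag{3.3}$$

The infimum ranges over all paths, including those that could only be found with knowledge of later slots or with large memory. The second lemma shows that the tracker competes with all of them. This is what allows the algorithm to discard a path and keep only its center. The statement resembles the competitive bounds of smoothed online optimization [7]. Here it is essential that the multiplicative loss falls on the penalty alone.

**LEMMA 3.** *Let Assumption 1 hold, let $x=\operatorname{Track}(M,y,\lambda)$, and put $\xi=x-y$.*

*a) For every $v\in\mathcal X^n$, with $\zeta=v-y$,*

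$$\Phi(x)-\langle\lambda,\xi\rangle+\langle M\xi,\xi-\zeta\rangle\le\Phi(v)-\langle\lambda,\zeta\rangle+\frac{2C^2}m.\tag{3.4}$$

*b) If $M=2A^{-2}B_l$, then*

$$\Phi(x)-\langle\lambda,\xi\rangle+A^{-2}\langle B_l\xi,\xi\rangle\le V_l(y,\lambda)+\frac{C^2A^{2l+2}}{\rho r^J}.\tag{3.5}$$

*Proof.* Fix $t$, and write $i=i(t)$ and $g=g_i(\tilde x_t)$. Since projection is nonexpansive, $\|x_t-\tilde x_t\|_2\le C/m$. The subgradient inequalities at $x_t$ and at $\tilde x_t$ give

$$f_i(x_t)\le f_i(\tilde x_t)+\frac{C^2}m\le f_i(v_t)+g^T(\tilde x_t-v_t)+\frac{C^2}m\le f_i(v_t)+g^T(x_t-v_t)+\frac{2C^2}m.$$

The optimality condition for the second projection in (2.4) is

$$(m\xi_t-b_t-\lambda_t+g)^T(x_t-v_t)\le0.$$

Since $m\xi_t-b_t=(M\xi)_t$ and $x_t-v_t=\xi_t-\zeta_t$, we obtain

$$f_i(x_t)-f_i(v_t)\le\big(\lambda_t-(M\xi)_t\big)^T(\xi_t-\zeta_t)+\frac{2C^2}m.$$

Averaging over $t$ proves a).

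For b), (3.1) and Young's inequality give

$$\langle M\xi,\xi-\zeta\rangle\ge\frac12\langle M\xi,\xi\rangle-\frac{A^2}2\langle M\zeta,\zeta\rangle=A^{-2}\langle B_l\xi,\xi\rangle-\langle B_l\zeta,\zeta\rangle.$$

By (2.3) and (2.5), $m\ge2\rho A^{-2l-2}r^J$. Insert both estimates in (3.4) and take the infimum over $v$. $\square$

The third lemma describes the effect of one call of the procedure. Define

$$E_l=\frac{C^2}{\rho r^J}\sum_{j=0}^lA^{2j}.$$

**LEMMA 4.** *Let Assumption 1 hold and let $0\le l\le J$. Suppose that* Solve$(l)$ *is called with a stack representing $\lambda$, that it returns $y$, and that it changes $z$ to $z^+$. Then, for every $u\in\mathcal X$,*

$$V_l(y,\lambda)\le F(u)+\frac{\|z-u\|_2^2-\|z^+-u\|_2^2}{2\alpha r^l}+E_l.\tag{3.6}$$

*Proof.* We use induction on $l$, for all stacks simultaneously.

Let $l=0$. Use the notation of (2.7), with $\xi=x-y$ and $\bar\lambda=\operatorname{avg}(\lambda)$. Apply (3.4) with $M=2B_0$ and the constant path $v=u$. Here $m\ge2\rho r^J$, so

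$$\Phi(x)-\langle\lambda,\xi\rangle+2\langle B_0\xi,\xi\rangle\le F(u)+(\bar\lambda-p)^T(y-u)+E_0.\tag{3.7}$$

The optimality conditions for the two projections in (2.7), followed by Young's inequality, give

$$
\begin{aligned}
2\alpha(\bar\lambda-p)^T(z^+-u)&\le\|z-u\|_2^2-\|z^+-u\|_2^2-\|z^+-z\|_2^2,\\
2\alpha\bar\lambda^T(y-z^+)&\le\|z^+-z\|_2^2-\|y-z\|_2^2-\|y-z^+\|_2^2,\\
-2\alpha p^T(y-z^+)&\le\alpha^2\|p\|_2^2+\|y-z^+\|_2^2.
\end{aligned}
$$

Adding these inequalities, we get

$$(\bar\lambda-p)^T(y-u)\le\frac{\|z-u\|_2^2-\|z^+-u\|_2^2}{2\alpha}+\frac\alpha2\|p\|_2^2.\tag{3.8}$$

Regard $p$ as a constant path. By (3.2), $\langle Mp,p\rangle\le2\rho(2+2/\gamma)\|p\|_2^2\le\rho A\|p\|_2^2$. Hence, by (3.1),

$$\|p\|_2^2=\langle M\xi,p\rangle\le A\langle M\xi,\xi\rangle^{1/2}(\rho A)^{1/2}\|p\|_2.$$

Since $\alpha\rho A^3=1$, this implies $\frac\alpha2\|p\|_2^2\le\langle B_0\xi,\xi\rangle$. Combining this with (3.7) and (3.8), and using $x$ as a candidate in (3.3), proves (3.6) for $l=0$.

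Now assume the claim for $l$, and consider a call of Solve$(l+1)$. Let $\lambda^k$ and $z^k$ be the multiplier path and the value of $z$ before the $k$th inner call. Thus $\lambda^1=\lambda$ and $z^1=z$, and we put $z^{r+1}=z^+$. Define

$$x^k=\operatorname{Track}(2A^{-2}B_l,y^k,\lambda^k),\qquad \xi^k=x^k-y^k,\qquad k=1,\dots,r.$$

The path $x^r$ is used only in the analysis. By (2.6), $\lambda^k=\lambda-c_l\sum_{j<k}\xi^j$. By (2.5),

$$A^{-2}B_l=\frac{c_l}2I+\kappa T,\qquad B_{l+1}=\frac{rc_l}2I+\kappa T,\qquad\text{where }\kappa=\rho A^{-2l-2}.\tag{3.9}$$

Inequality (3.5) and the induction hypothesis give, for each $k$,

$$\Phi(x^k)-\langle\lambda^k,\xi^k\rangle+\frac{c_l}2\|\xi^k\|^2+\kappa\langle T\xi^k,\xi^k\rangle\le F(u)+\frac{\|z^k-u\|_2^2-\|z^{k+1}-u\|_2^2}{2\alpha r^l}+E_{l+1}.\tag{3.10}$$

Let $v=\frac1r\sum_kx^k\in\mathcal X^n$ and $\zeta=\frac1r\sum_k\xi^k$. The returned point is $y=\frac1r\sum_ky^k$, so $\zeta=v-y$. The multiplier terms complete a square:

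$$
\begin{aligned}
\sum_{k=1}^r\Big(-\langle\lambda^k,\xi^k\rangle+\frac{c_l}2\|\xi^k\|^2\Big)&=-r\langle\lambda,\zeta\rangle+c_l\sum_{j<k}\langle\xi^j,\xi^k\rangle+\frac{c_l}2\sum_k\|\xi^k\|^2\\
&=-r\langle\lambda,\zeta\rangle+\frac{c_lr^2}2\|\zeta\|^2.
\end{aligned}
$$

The function $\Phi$ is convex. So is $\xi\mapsto\langle T\xi,\xi\rangle$, because it is a nonnegative quadratic form. Averaging (3.10) over $k$ therefore gives

$$\Phi(v)-\langle\lambda,\zeta\rangle+\frac{rc_l}2\|\zeta\|^2+\kappa\langle T\zeta,\zeta\rangle\le F(u)+\frac{\|z-u\|_2^2-\|z^+-u\|_2^2}{2\alpha r^{l+1}}+E_{l+1}.$$

By (3.9) and (3.3), the left-hand side is at least $V_{l+1}(y,\lambda)$. $\square$

### 3.2. Proof of Convergence

We first bound the error for arbitrary parameters.

**THEOREM 1.** *Under Assumption 1, the output $\hat x$ of the SISM has the following properties.*

*a) For every $u\in\mathcal X$,*

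$$\frac{f(\hat x)-f(u)}N\le\frac{\|x_0-u\|_2^2}{2\alpha Sr^J}+2\alpha C^2A^3\Big(\frac{A^2}r\Big)^J.$$

*b) If (1.1) has an optimizer within distance $R$ of $x_0$ and $\alpha=R/(2C\sqrt S\,A^{J+3/2})$, then*

$$f(\hat x)-f^*\le\frac{2A^{3/2}}{\sqrt S}\Big(\frac Ar\Big)^JNCR.$$

*Proof.* Let $\beta=\rho r^JA^{-2J}$ be the coefficient of $I$ in $B_J$. For $y\in\mathcal X$ and $v\in\mathcal X^n$, the subgradient inequalities at $y$ give $\Phi(v)\ge F(y)-C\|v-y\|$. The quadratic form of $T$ is nonnegative, so

$$V_J(y,0)\ge F(y)+\inf_{s\ge0}(\beta s^2-Cs)=F(y)-\frac{C^2}{4\beta}.$$

Each of the $S$ calls of Solve$(J)$ starts with an empty stack. We average (3.6) over these calls. The distances telescope, and convexity of $F$ gives

$$F(\hat x)-F(u)\le\frac{\|x_0-u\|_2^2}{2\alpha Sr^J}+\frac{C^2}{4\beta}+E_J.$$

Since $A\ge40$, we have $\sum_{j=0}^JA^{2j}\le\frac32A^{2J}$. With $1/\rho=\alpha A^3$, the last two terms add up to at most $\frac74\alpha C^2A^{2J+3}/r^J$. This proves a). Part b) follows by letting $u$ be the optimizer and substituting $\alpha$. $\square$

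Each additional level multiplies the number of passes by $r$ and divides the bound in b) by $r/A$. When $r$ is much larger than $A$, the error is thus almost inversely proportional to the number of passes. This leads to the main result.

**THEOREM 2.** *Let Assumptions 1 and 2 hold. Suppose that (1.1) has an optimizer within distance $R$ of $x_0$, that $C$ and $R$ are known, and that $0<\varepsilon\le1/2$. For each of the following statements, the parameters can be chosen so that the SISM returns an $\varepsilon$-solution within the stated bounds, with no vectors kept at the nodes.*

*a) For any $\delta>0$, it uses $O(\varepsilon^{-1-\delta})$ passes and $O(\varepsilon^{-\delta}(N/\varepsilon+1/\varepsilon^2))$ subgradient evaluations, and the token carries $O(\log^2(1/\varepsilon))$ vectors.*

*b) As $\varepsilon\to0$, it uses $\varepsilon^{-1-o(1)}$ passes and $\varepsilon^{-o(1)}(N/\varepsilon+1/\varepsilon^2)$ subgradient evaluations, and the token carries $(\log(1/\varepsilon))^{2+o(1)}$ vectors.*

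*c) For any $\delta>0$ and $\varepsilon\le1/N$, it uses $O(N^\delta/\varepsilon^2)$ subgradient evaluations, and the token carries $O(\log^2N)$ vectors.*

*The constants in a) and c) depend only on $\delta$. The $o(1)$ terms depend only on $\varepsilon$.*

*Proof.* For a given $\gamma\in(0,1/2]$, take $r=\lceil A^{1+1/\gamma}\rceil$ and $S=1$. Let $J$ be the least integer with $2A^{3/2}(A/r)^J\le\varepsilon$. Then $J\ge1$, and the stepsize in Theorem 1 b) gives an $\varepsilon$-solution.

The choice of $r$ implies $r\ge A^3$ and $r\le(r/A)^{1+\gamma}$. Minimality of $J$ gives $(r/A)^{J-1}<2A^{3/2}/\varepsilon$. Also, $(2A^{3/2})^{3/2}\le A^3$ because $A\ge40$. Hence

$$r^J\le r\,(2A^{3/2}/\varepsilon)^{1+\gamma}\le r^2\varepsilon^{-1-\gamma}.$$

Using (2.1) and $(1+\gamma)/(1-\gamma)\le1+4\gamma$, we also get

$$2^D\le2r^{J/(1-\gamma)}\le2r^4\varepsilon^{-1-4\gamma}.$$

With $L=\log(1/\varepsilon)$, it follows that $J\le D=O(L+\log r)$. Lemma 1 now gives, with absolute constants,

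$$
\begin{aligned}
\text{passes}&\le2r^2\varepsilon^{-1-\gamma},\\
\text{evaluations}&\le2Jr^{J+1}(N+2^D)\le4Jr^7\varepsilon^{-5\gamma}\big(N/\varepsilon+1/\varepsilon^2\big),\\
\text{vectors}&=O\big(r(L+\log r)^2\big).
\end{aligned}\tag{3.11}
$$

For a), take $\gamma=\min\{\delta/6,1/2\}$. Then $r$ depends only on $\delta$, and $J=O(\varepsilon^{-\gamma})$.

For b), take $\gamma=(\log L)^{-1/2}$, which is at most $1/2$ for small $\varepsilon$. Then $\gamma\to0$ and $\log r=O(\gamma^{-1}\log(1/\gamma))=o(\log L)$. Thus $r=L^{o(1)}$, and (3.11) gives the claim.

For c), choose $\gamma$, $r$, and $J$ as in a) for the accuracy $1/N$, and take $S=\lceil(N\varepsilon)^{-2}\rceil\le2(N\varepsilon)^{-2}$. Theorem 1 b) again gives an $\varepsilon$-solution. Each of the $S$ calls uses $O(N^{2+\delta})$ evaluations, and the number of vectors does not depend on $S$. $\square$

*Remark:* Suppose also that $F(x)-f^*/N\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ on $\mathcal X$, where $\mathcal X^*$ is the set of optimizers. This holds, for example, if $F$ is $\mu$-strongly convex. The initial gap in $F$ is then at most $2C^2/\mu$. If the gap is at most $\Delta\le 2C^2/\mu$, a run with $R=\sqrt{2\Delta/\mu}$ and $\varepsilon=\sqrt{\mu\Delta/8}/C$ reduces it to at most $\Delta/2$. The bounds on passes and evaluations for successive restarts form geometric series. A final gap $\Delta$ is therefore reached within the bounds of Theorem 2 a), with $\varepsilon$ of order $\sqrt{\mu\Delta}/C$.

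## 4. Comparison with Existing Incremental Subgradient Algorithms

Table 4.1 lists the bounds of [8, 13] in our normalization, together with Theorem 2 b). The constant $K$ is the largest second moment of a recurrence time of the Markov chain. The mean recurrence time is $N$, so $K\ge N^2$. The analysis in [4] replaces $K/N$ by the mixing time, up to logarithmic factors.

**TABLE 4.1.** *Upper bounds for reaching an $\varepsilon$-solution, without constant factors. The bounds for the RISM and the MISM hold in expectation. None of the methods stores vectors at the nodes.*

| Algorithm | Subgradient evaluations | Transmissions between neighbors | Vectors in the token |
|---|---|---|---|
| DISM | $N/\varepsilon^2$ | $N/\varepsilon^2$ | $1$ |
| RISM | $1/\varepsilon^2$ | $\operatorname{diam}(\mathcal G)/\varepsilon^2$ | $1$ |
| MISM | $K/(N\varepsilon^2)$ | $K/(N\varepsilon^2)$ | $1$ |
| SISM | $\varepsilon^{-o(1)}(N/\varepsilon+1/\varepsilon^2)$ | $N\varepsilon^{-1-o(1)}$ | $(\log(1/\varepsilon))^{2+o(1)}$ |

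For $\varepsilon\le1/N$, Theorem 2 c) reduces the factor $N$ between the evaluation counts of the DISM and the RISM to $O(N^\delta)$, on every connected network. On a path graph, each of the three earlier transmission bounds is at least of order $N/\varepsilon^2$. The SISM improves on this by a factor $\varepsilon^{-1+o(1)}$, even if every vector in the token is charged as a separate transmission.

We next compare with all deterministic methods that access the $f_i$ through values and subgradients, with no limit on memory. Let $\mathcal X$ be the ball of radius $R$ about $x_0=0$, and let $\varepsilon<1/24$. By [17, Theorem 1], for every such method there are a dimension and convex $C$-Lipschitz components on which it needs $\Omega(N/\varepsilon)$ evaluations. By taking all components equal, the classical bound for one nonsmooth function [14] shows that $\Omega(1/\varepsilon^2)$ evaluations are also needed in high dimension. The evaluation count in Theorem 2 b) is therefore optimal up to $\varepsilon^{-o(1)}$.

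The corresponding bound for passes follows from the construction in [1, 17]. We include the argument to cover our access model.

**PROPOSITION 1.** *Let $\mathcal X$ be the ball of radius $R$ about $x_0=0$. Suppose that a deterministic method visits the nodes in the order $1,\dots,N$ for $P$ passes and makes at most $Q$ queries in total. If $d\ge Q+2P+2$, then there is an instance satisfying Assumption 1 on which its output obeys*

$$f(\hat x)-f^*\ge\frac{NCR}{6P+3}.$$

*Proof.* Let $k=2P+1$. For orthonormal vectors $e_1,\dots,e_k$, to be chosen below, define

$$\ell_1(x)=|e_1^Tx-R/\sqrt k|,\qquad \ell_j(x)=|(e_j-e_{j-1})^Tx|,\quad 2\le j\le k.$$

The first $\lfloor N/2\rfloor$ nodes hold $(C/\sqrt k)\sum_{j\text{ odd}}\ell_j$. The next $\lfloor N/2\rfloor$ nodes hold the corresponding sum over even $j$, and a remaining node holds zero. Subgradients are formed with $\operatorname{sign}(0)=0$ and have norm at most $C$. All $\ell_j$ vanish at $(R/\sqrt k)\sum_je_j$, so $f^*=0$.

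Split each pass after node $\lfloor N/2\rfloor$, which gives $2P$ stages. Just before stage $j$, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all previous query points. After the last stage, choose $e_k$ in the same way and also orthogonal to $\hat x$. The dimension permits these choices.

The functions queried in stage $j$ do not contain $\ell_{j+1}$. The terms with index at least $j+2$ vanish at the query points and contribute zero to the subgradient. The answers in stage $j$ thus depend only on $e_1,\dots,e_j$, so the construction is consistent.

Since $e_k^T\hat x=0$, the triangle inequality gives $\sum_j\ell_j(\hat x)\ge R/\sqrt k$. Hence $f(\hat x)\ge\lfloor N/2\rfloor CR/k\ge NCR/(3k)$. $\square$

## 5. Conclusions

A token with polylogarithmically many vectors, moving along a fixed tour of nodes that store no vectors, can solve (1.1) almost as efficiently as any deterministic subgradient method in high dimension. This holds simultaneously for the number of passes and the number of evaluations. The key step is Lemma 3, which allows a path to be replaced by its center at a bounded loss in the penalty.

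The result concerns the order of complexity. The constants in Theorem 2 are large, and we make no claim about practical performance. Three questions remain open:

- Can the factor $\varepsilon^{-o(1)}$ be made polylogarithmic with a token of similar size?
- Is the same rate possible with a small token and exactly one subgradient per visit?
- Is there a counterpart for an order that cannot be replayed, such as the trajectory of a Markov chain?

## REFERENCES

[1] Y. ARJEVANI AND O. SHAMIR, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems, 2015.

[2] J. L. BENTLEY AND J. B. SAXE, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980), pp. 301–358.

[3] S. BOYD, N. PARIKH, E. CHU, B. PELEATO, AND J. ECKSTEIN, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Mach. Learn., 3 (2011), pp. 1–122.

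[4] J. C. DUCHI, A. AGARWAL, M. JOHANSSON, AND M. I. JORDAN, *Ergodic mirror descent*, SIAM J. Optim., 22 (2012), pp. 1549–1578.

[5] K. EMMANOUILIDIS, *Random reshuffling: General analysis & improved rates*, arXiv:2612.42798.

[6] M. EVEN, *Stochastic gradient descent under Markov-chain sampling schemes*, arXiv:2302.14428, 2023.

[7] G. GOEL AND A. WIERMAN, *An online algorithm for smoothed regression and LQR control*, in Proceedings of AISTATS, 2019.

[8] B. JOHANSSON, M. RABI, AND M. JOHANSSON, *A randomized incremental subgradient method for distributed optimization in networked systems*, SIAM J. Optim., 20 (2009), pp. 1157–1170.

[9] R. JOHNSON AND T. ZHANG, *Accelerating stochastic gradient descent using predictive variance reduction*, in Advances in Neural Information Processing Systems, 2013.

[10] G. M. KORPELEVICH, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, 12 (1976), pp. 747–756.

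[11] G. LAN, S. LEE, AND Y. ZHOU, *Communication-efficient algorithms for decentralized and stochastic optimization*, Math. Program., 180 (2020), pp. 237–284.

[12] A. MARSDEN, V. SHARAN, A. SIDFORD, AND G. VALIANT, *Efficient convex optimization requires superlinear memory*, in Proceedings of COLT, 2022.

[13] A. NEDIĆ AND D. P. BERTSEKAS, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., 12 (2001), pp. 109–138.

[14] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] A. OUSTALOUP, F. LEVRON, B. MATHIEU, AND F. M. NANOT, *Frequency-band complex noninteger differentiator: Characterization and synthesis*, IEEE Trans. Circuits Syst. I, 47 (2000), pp. 25–39.

[16] K. SCAMAN, F. BACH, S. BUBECK, Y. T. LEE, AND L. MASSOULIÉ, *Optimal algorithms for non-smooth distributed optimization in networks*, in Advances in Neural Information Processing Systems, 2018.

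[17] B. WOODWORTH AND N. SREBRO, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems, 2016; arXiv:1605.08003.

[18] J. ZHANG AND P. JAILLET, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387, 2025.
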